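# SMOOTH FUNCTIONALS OF ROUGH CONDITIONAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

We study pointwise estimation of a smooth function, without critical points, of finitely many bounded conditional moments. The target has Hölder smoothness $s$ in the covariate, while the moments only have smoothness $\alpha\le\min(s,1)$. We find three minimax exponents, according as the level surfaces of the functional are flat, are everywhere curved with vanishing Fubini–Pick cubic form, or have a curved point at which this form is nonzero. The third exponent differs from the second for small $\alpha$ when the design density is unknown and may have gaps. It disappears when the density is known and bounded above and below.

*AMS 2020 subject classifications.* Primary 62G08, 62C20; secondary 62G20.

*Key words and phrases.* Conditional distribution, minimax rate, convex level sets, cubic form, unknown design.

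## 1. Introduction and main results

Let $(X,Y)$ be a random pair with $X\in[-1,1]^p$, and write $m(\cdot|x)$ for the conditional distribution of $Y$ given $X=x$. From $n$ independent copies of $(X,Y)$ we wish to estimate a characteristic $\theta(x)=T(m(\cdot|x))$ at the point $x=0$.

Such functionals motivated the invariance principle of Stute (1986) for the conditional empirical process; see Portier (2025) for multivariate covariates. Stute's theorem on the centered process needs no smoothness in $x$. To remove the bias, however, he assumes that the entire conditional distribution function is twice differentiable in $x$. We ask how much of this assumption is needed once $\theta$ itself is known to be smooth.

The answer is known for particular functionals. For means and quantiles, the smoothness of $\theta$ determines the rate [Stone (1980), Chaudhuri (1991)]. For variances, a rough mean slows estimation down [Hall and Carroll (1989), Wang, Brown, Cai and Levine (2008)]. Shen, Gao, Witten and Han (2020) found the optimal variance rate under random design for $p=1$, and Kennedy, Balakrishnan, Robins and Wasserman (2024) found an analogous rate for conditional treatment effects. Hou and Li (2026) proved the latter lower bound for the uniform design and identified smoothness regimes in which a rough design is harder. Here we treat general smooth functions of moments and show that the geometry of their level surfaces determines the rate.

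Let $Z=\varphi(Y)$, where $\varphi$ is a bounded measurable map into $\mathbb R^D$, and put
$$M(x)=\int\varphi(y)\,m(dy|x),\qquad \theta(x)=\Phi(M(x)).$$
The coordinates of $M$ may be moments, cell probabilities or values of the conditional distribution function. Throughout, $\Phi$ is $C^\infty$ with nonvanishing gradient on an open subset of the convex hull of the range of $\varphi$. Inside this open set we fix a compact convex set $K$ with nonempty interior. We also fix $L\ge3$, $s>0$ and $0\le\alpha\le\min(s,1)$.

ASSUMPTION (A). $M$ takes values in $K$. If $\alpha>0$, then $|M(x)-M(x')|\le L|x-x'|^\alpha$.

ASSUMPTION (B). With $\ell=\lceil s\rceil-1$, the partial derivatives of $\theta$ of orders $1,\dots,\ell$ are bounded by $L$. Those of order $\ell$ are Hölder continuous with exponent $s-\ell$ and constant $L$.

ASSUMPTION (C). $X$ has a density $g\le L$ with respect to the uniform distribution, and $\mathbb P(X\in[-h,h]^p)\ge h^p/L$ for $0<h\le1$.

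Let
$$R_n=\inf_{\hat\theta}\ \sup\ \mathbb E|\hat\theta-\theta(0)|,$$
where the supremum is over all distributions satisfying (A)–(C).

Write $\Phi_j=D^j\Phi(m)/j!$ and $\Phi_j(u)=\Phi_j[u,\dots,u]$. Let $Q_m$ and $C_m$ be the restrictions of $\Phi_2$ and $\Phi_3$ to the tangent space $\{u:\Phi_1(u)=0\}$ of the level surface through $m$. We call $\Phi$

- *flat* if $Q_m=0$ for all $m\in K$;
- *of quadric type* if, for all $m\in K$, $Q_m\ne0$ and the polynomial $Q_m$ divides $C_m$;
- *twisted* if, for some $m\in K$, $Q_m\ne0$ and $Q_m$ does not divide $C_m$.

Up to a factor, $Q_m$ is the second fundamental form of the level surface. The class of $C_m$ modulo $Q_m$ is its Fubini–Pick cubic form, which vanishes on quadrics; see Nomizu and Sasaki (1994).

Put $\nu=2+p/s$ and $\kappa=p/\alpha$, with $\kappa=\infty$ for $\alpha=0$, and define
$$r_1=\frac1\nu,\qquad r_2=\min\Big\{r_1,\frac4{2\nu+\kappa}\Big\},\qquad r_3=\min\Big\{r_2,\frac{10}{2\nu+3\kappa}\Big\}.$$
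Constants implied by $\lesssim$, $\asymp$ and $O$ depend neither on $n$ nor on the unknown distribution.

**THEOREM 1.** *Let $0\le\alpha\le\min(s,1)$, and consider the model* (A)–(C).

(i) *If $\Phi$ is flat, then $R_n\asymp n^{-r_1}$.*

(ii) *If $\Phi$ is not flat, then $n^{-r_2}\lesssim R_n\lesssim n^{-r_3}$. If $\Phi$ is of quadric type, then $R_n\asymp n^{-r_2}$.*

(iii) *If $\Phi$ is twisted, then $R_n=n^{-r_3+o(1)}$.*

The exponents are as follows.

| | $\kappa\le2\nu$ | $2\nu\le\kappa\le6\nu$ | $\kappa\ge6\nu$ |
|---|---|---|---|
| flat | $1/\nu$ | $1/\nu$ | $1/\nu$ |
| quadric type | $1/\nu$ | $4/(2\nu+\kappa)$ | $4/(2\nu+\kappa)$ |
| twisted | $1/\nu$ | $4/(2\nu+\kappa)$ | $10/(2\nu+3\kappa)$ |

For $\kappa\le6\nu$, and for $\alpha=0$, the theorem gives the exact order of $R_n$ for every $\Phi$. For $6\nu<\kappa<\infty$ it gives the exponent in all cases but one. The exception is an untwisted $\Phi$ for which $Q_m$ vanishes at some, but not all, points of $K$. There we only obtain the bounds in (ii).

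**COROLLARY 2.** *Under the conditions of the theorem, let $\alpha=0$. If the level sets of $\Phi$ in $K$ are convex, then $R_n\asymp n^{-s/(2s+p)}$. Otherwise no estimator is uniformly consistent. For $0<\alpha\le\min(s,1)$ and a functional with a nonconvex level set, the rate $n^{-s/(2s+p)}$ is attainable if and only if $\alpha\ge sp/(4s+2p)$.*

PROOF. Flatness is equivalent to convexity of the level sets by Lemma 5 below. Moreover, $r_2=r_1$ exactly when $\kappa\le2\nu$, and then also $r_3=r_1$. □

Convex level sets are the familiar condition for a functional to minimize an expected loss or solve an estimating equation [Osband (1985), Gneiting (2011), Steinwart, Pasin, Williamson and Zhang (2014)]. Part (i) rests on this connection. The exponent $r_2$ is the one previously found for variances and for treatment effects with equally smooth nuisance functions. To our knowledge, its validity for general curved functionals, the exponent $r_3$, and the criterion separating them are new.

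In Stute's setting $p=1$, $s=2$, the rate $n^{-2/5}$ is attainable for every $\Phi$ as soon as $\alpha\ge1/5$. For $1/15\le\alpha\le1/5$, all nonflat functionals have the rate $n^{-4\alpha/(5\alpha+1)}$. Below $1/15$, functionals of quadric type keep this rate, while twisted ones have the smaller exponent $10\alpha/(5\alpha+3)$.

Several ingredients of the proofs have precedents. Close pairs are used by Shen, Gao, Witten and Han (2020), and groups of nearby observations by Frongillo, Mehta, Morgan and Waggoner (2019). Higher order Taylor corrections are developed by Robins, Li, Tchetgen and van der Vaart (2008), and local estimating equations by Carroll, Ruppert and Welsh (1998). The proof of (iii) uses the duality between moment matching and approximation, as in Lepski, Nemirovski and Spokoiny (1999). Like Kennedy, Balakrishnan, Robins and Wasserman (2024), it uses designs with gaps. Its main new steps are Lemmas 8 and 9.

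## 2. A known design

An attraction of Stute's process is that the distribution of $X$ plays no role in it. The next result shows when knowledge of that distribution improves the rate.

**THEOREM 3.** *Let $0\le\alpha\le\min(s,1)$. Replace* (C) *by the assumption that $X$ has a fixed known density, bounded away from zero and infinity on $[-1,1]^p$. Then the minimax risk is of exact order $n^{-r_1}$ if $\Phi$ is flat, and of exact order $n^{-r_2}$ otherwise.*

Thus flat functionals and functionals of quadric type lose nothing in rate when the design is only known to satisfy (C). Twisted functionals lose a power of $n$ exactly when $6\nu<\kappa<\infty$. Theorem 3 is a conditional counterpart of the results on integral functionals of a density in Birgé and Massart (1995) and Kerkyacharian and Picard (1996). Our treatment of the cubic term by two resolutions follows the idea of the latter paper.

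## 3. Conditional moments, correlations and entropies

To find the type of a functional, write a level surface as a graph $w=H(v)$ in affine coordinates $m=(v,w)$. Let $H_2,H_3$ be the quadratic and cubic Taylor terms of $H$ at the point considered. Substitution into the expansion of $\Phi$ gives
$$Q_m=-(\partial_w\Phi)H_2,\qquad C_m=-(\partial_w\Phi)H_3+(\text{a linear form})\cdot H_2. \tag{1}$$
The definitions may therefore be checked on $H_2$ and $H_3$.

Ratios of two conditional means are flat. The variance has $H=\theta+v^2$ and the covariance has $H=\theta+v_1v_2$, so both are of quadric type. For the third central moment, $H=\theta+3v_1v_2-2v_1^3$. Here $H_2=3u_1(u_2-2v_1u_1)$ does not divide $H_3=-2u_1^3$, so the functional is twisted.

For the correlation coefficient, changes of location and scale act affinely on the moments. We may therefore expand at a standardized pair. Write the two means as $u_1,u_2$ and the two second moments as $1+u_3\pm u_4$. The mixed moment on the level $\theta$ has
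$$H_2=u_1u_2-\tfrac\theta2(u_1^2+u_2^2+u_4^2),\qquad H_3=\tfrac\theta2\,u_4(u_3u_4+u_1^2-u_2^2).$$
For $\theta\ne0$, the coefficient of $u_3$ in $H_3$ is not a multiple of $H_2$, which does not involve $u_3$. Hence the correlation is twisted. In the model (A)–(C) with $6\nu<\kappa<\infty$, conditional correlations are harder to estimate than conditional covariances by a power of $n$.

Finally, consider the entropy of a categorical response, away from the uniform distribution. It is strictly concave, so $Q_m\neq0$. With three categories the tangent space is a line, and the entropy is of quadric type. With four categories, take $m=(a,a,a,1-3a)$, $a\ne1/4$. The complex tangent vector $(1,e^{2\pi i/3},e^{4\pi i/3},0)$ is a zero of $Q_m$ but not of $C_m$. The entropy is thus twisted whenever $K$ contains such a point.

## 4. Lemmas and proofs

### Upper bounds

For a target exponent $0<r\le r_1$, put $\delta=n^{-r}$ and $b=\delta^{1/s}$. Divide the window $[-b,b]^p$ into congruent cubes, called *cells*, of side $\rho\asymp n^{-1/p}$. Since $nb^p\ge\delta^{-2}$, we have $\rho/b\to0$. By (C), every cell has probability $\lesssim1/n$, and a fixed positive fraction of the cells have probability $\gtrsim1/n$. Call these cells *heavy*.

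Apart from an event of exponentially small probability, the data supply five independent Poisson samples of mean size $n/10$. Estimators can be truncated to $\Phi(K)$, so we may work with these samples.

**LEMMA 4.** *Let $nb^p\pi\delta^2\gtrsim1$. Suppose that each cell $I$, independently of the others, either yields nothing or yields two points $\xi_I,\xi_I'\in I$ and a random function $V_I$. Assume that:*

(a) *the probability of the second outcome is $\lesssim\pi$ for all cells and $\gtrsim\pi$ for heavy cells;*

(b) *on each bounded interval, the $V_I$ are uniformly bounded and uniformly Lipschitz;*

(c) *with $\bar\theta_I=(\theta(\xi_I)+\theta(\xi_I'))/2$, uniformly for bounded $t$,*
$$\mathbb E[V_I(t)\mid\xi_I,\xi_I']=\lambda\,(\bar\theta_I-t)+O(\delta),$$
*where $\lambda\asymp1$ is positive and may depend on $I,\xi_I,\xi_I'$ and $t$.*

*Then $\theta(0)$ can be estimated with risk $O(\delta)$.*

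PROOF. Let $\psi(x)$ be the vector of monomials in $x/b$ of degree at most $\ell$, and put $\psi_I=(\psi(\xi_I)+\psi(\xi_I'))/2$. By (B), $\bar\theta_I=\beta_*\cdot\psi_I+O(\delta)$, where $\beta_*$ lies in a known ball and has constant coefficient $\theta(0)$. Put $N=nb^p\pi$ and
$$S(\beta)=N^{-1}\sum_IV_I(\beta\cdot\psi_I)\,\psi_I,$$
summing over the cells that yield a function. Let $\hat\beta$ minimize $|S|$ on the ball.

The expected number of summands is $O(N)$. By (b), symmetrization and the entropy bound for a finite-dimensional Lipschitz class give $\mathbb E\sup_\beta|S-\mathbb ES|\lesssim N^{-1/2}\lesssim\delta$. By (c), $|\mathbb ES(\beta_*)|\lesssim\delta$ and, for $h=\beta_*-\beta$,
$$h\cdot\mathbb ES(\beta)\ \ge\ cN^{-1}\,\mathbb E\sum_I(h\cdot\psi_I)^2-O(\delta|h|).$$

A polynomial of degree at most $\ell$ with unit coefficient vector has $L^2$ norm bounded below on all subsets of $[-1,1]^p$ of a given positive measure. This follows by compactness, since its zero set is null. Apply it to the rescaled union of the heavy cells, noting that $\psi_I=\psi(x)+O(\rho/b)$ for $x\in I$. The first term on the right is then $\gtrsim|h|^2$.

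Thus $|\beta-\beta_*|\lesssim|\mathbb ES(\beta)|+\delta$ throughout the ball. Since $|S(\hat\beta)|\le|S(\beta_*)|$, we obtain $\mathbb E|\hat\beta-\beta_*|\lesssim\delta$. □

**LEMMA 5.** *$\Phi$ is flat if and only if its level sets in $K$ are convex. In that case, for all $m,m'\in K$,*
$$\nabla\Phi(m')\cdot(m-m')=\lambda\,(\Phi(m)-\Phi(m'))\quad\text{with a positive }\lambda\asymp1. \tag{2}$$

PROOF. A convex level set has empty interior and hence lies in a hyperplane. Convexity of all level sets therefore gives $Q_m=0$ in the interior of $K$, and on $K$ by continuity.

Conversely, flatness gives $|\Phi_2(u)|\lesssim|u|\,|\Phi_1(u)|$ on $K$. So $f(t)=\Phi(m'+t(m-m'))$ satisfies $|f''|\lesssim|f'|$. By Gronwall's inequality, either $f'\equiv0$ on $[0,1]$, or $f'(t)/f'(0)$ lies between two positive constants. This proves (2) and the convexity. □

PROOF OF THE UPPER BOUND IN THEOREM 1(i). Let $\Phi(K)=[t_-,t_+]$. On a segment from a minimizer to a maximizer of $\Phi$, the derivative of $\Phi$ is bounded below, by the preceding proof. The segment thus has a smooth parametrization $m_t$ with $\Phi(m_t)=t$.

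In each occupied cell choose an observation $(X,Z)$ at random. Take $\xi_I=\xi_I'=X$ and $V_I(t)=\nabla\Phi(m_t)\cdot(Z-m_t)$, continued with slope $-1$ outside $[t_-,t_+]$. By (2), Lemma 4 applies with $\pi=1$ and $r=r_1$. □

For the remaining upper bounds we may assume $\alpha>0$, since otherwise they are trivial. We then have $r\le r_2<4/\kappa$, and hence
$$\rho^{4\alpha}\lesssim\delta. \tag{3}$$

Let $\bar M_I=\mathbb E(Z\mid X\in I)\in K$. We first construct nearly unbiased estimates of smooth functions of $\bar M_I$. Let $\hat m$ be the projection onto $K$ of the average of those $Z$'s in the fifth sample whose covariates lie in the window. By Hoeffding's inequality, $\max_I|\hat m-\bar M_I|\lesssim b^\alpha+\delta^{1/2}$ except with probability $O(\delta)$. From now on we condition on such a value of $\hat m$.

Fix $q$ with $(b^\alpha+\delta^{1/2})^{q+1}\lesssim\delta$. In a heavy cell, the fourth sample has at least $q$ observations with probability bounded below. Whenever a cell has that many, choose $q$ of them at random. Their responses $Z_1',\dots,Z_q'$ are independent with mean $\bar M_I$. For $G$ smooth near $K$, put
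$$\hat G=\sum_{j=0}^q\frac1{j!}D^jG(\hat m)[Z_1'-\hat m,\dots,Z_j'-\hat m]. \tag{4}$$
This statistic is bounded, and $\mathbb E\hat G=G(\bar M_I)+O(\delta)$ by Taylor's theorem.

Now subdivide each cell dyadically. All side lengths below are rounded down to the form $2^{-j}\rho$. For $\varepsilon\le\varepsilon'\le\rho$, an *$(\varepsilon,\varepsilon')$-cluster* consists of observations $(X_i,Z_i)$, $i=0,1,2$, one from each of the first three samples, such that $X_0,X_1$ share a cube of side $\varepsilon$ and all three share a cube of side $\varepsilon'$.

**LEMMA 6.** *The number $T$ of such clusters in a cell satisfies $\mathbb ET^2\lesssim\mathbb ET\lesssim(\varepsilon\varepsilon'/\rho^2)^p$. In a heavy cell, $\mathbb P(T>0)\asymp\mathbb ET\asymp(\varepsilon\varepsilon'/\rho^2)^p$.*

PROOF. Let $\mu$ be the law of $X$. Then $\mathbb ET=(n/10)^3\sum_E\mu(E)^2\mu(E')$, where $E$ runs through the $\varepsilon$-cubes of the cell $I$ and $E'$ is the $\varepsilon'$-cube containing $E$. The upper bound follows from $g\le L$. Two applications of Jensen's inequality give $\mathbb ET\gtrsim(\varepsilon\varepsilon'/\rho^2)^p(n\mu(I))^3$.

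If $N_0,N_1,N_2$ are the three sample counts in $I$, then $T\le N_0N_1N_2$. The Mecke formula gives $\mathbb ET^2\le\mathbb ET\cdot\mathbb E\prod_i(1+N_i)\lesssim\mathbb ET$. Finally, $\mathbb P(T>0)\ge(\mathbb ET)^2/\mathbb ET^2$. □

PROOF OF THE UPPER BOUNDS IN THEOREM 1(ii). Take $r=r_3$ and
$$\varepsilon^\alpha\asymp\min(\rho^\alpha,\delta^{1/2}),\qquad \varepsilon'^{\,\alpha}\asymp\min(\rho^\alpha,\delta\rho^{-2\alpha}).$$
By (3) we can arrange $\varepsilon\le\varepsilon'$. In each cell containing a cluster and $q$ auxiliary observations, choose a cluster using only the covariates. Put $\xi_I=X_0$, $\xi_I'=X_1$ and, with $v_i=Z_i-m$,
$$G(m)=\Phi(m)+\Phi_1\Big(\frac{v_0+v_1}2\Big)+\Phi_2[v_0,v_1]+\Phi_3[v_0,v_1,v_2].$$
Let $V_I(t)=\hat G-t$, where (4) is applied with the cluster held fixed.

The function $G$ is affine in each $Z_i$. Its conditional mean at $m=\bar M_I$ is therefore obtained by putting $v_i=M(X_i)-\bar M_I$. With $\bar v=(v_0+v_1)/2$, we then have
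$$|v_i|\lesssim\rho^\alpha,\qquad|v_0-v_1|\lesssim\varepsilon^\alpha,\qquad|v_2-\bar v|\lesssim\varepsilon'^{\,\alpha}.$$
By symmetry in $v_0,v_1$, replacing both by $\bar v$ costs $O(\varepsilon^{2\alpha})$. Replacing $v_2$ by $\bar v$ costs $O(\rho^{2\alpha}\varepsilon'^{\,\alpha})$. What remains is $\Phi(\bar M_I+\bar v)+O(\rho^{4\alpha})$, and $\Phi(\bar M_I+\bar v)=\bar\theta_I+O(\varepsilon^{2\alpha})$. All these errors are $O(\delta)$.

Hence (a)–(c) hold with $\lambda=1$ and $\pi=(\varepsilon\varepsilon'/\rho^2)^p$. Moreover,
$$nb^p\pi\delta^2\asymp n\delta^\nu\min(1,n\delta^{\kappa/2})\min(1,n^3\delta^\kappa)=\min\big(n\delta^\nu,\ n^2\delta^{\nu+\kappa/2},\ n^5\delta^{\nu+3\kappa/2}\big)\ge1.$$
Lemma 4 gives $R_n\lesssim n^{-r_3}$.

Now let $\Phi$ be of quadric type, and take $r=r_2$. Divisibility on the tangent space means that there are a linear form $U_1$ and a quadratic form $U_2$ with
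$$\Phi_3+U_1\Phi_2+U_2\Phi_1=0.$$
The linear map $(U_1,U_2)\mapsto U_1\Phi_2+U_2\Phi_1$ has constant rank near $K$, because $\Phi_1\neq0$ and $Q_m\ne0$. Its pseudoinverse therefore gives a choice of $U_1,U_2$ that is smooth in $m$. With $U=1+U_1+U_2$, the quadratic polynomial
$$P_t(v)=U(v)(\Phi(m)-t)+\Phi_1(v)+\Phi_2(v)+U_1(v)\Phi_1(v)$$
satisfies
$$P_t(v)=U(v)\,(\Phi(m+v)-t)+O(|v|^4).$$

Let $G_t(m)$ be the symmetric function of $(v_0,v_1)$ which is affine in each argument and equals $P_t$ on the diagonal. Use $(\varepsilon,\rho)$-clusters, with $\varepsilon$ defined as before, and put $V_I(t)=\hat G_t$. The preceding calculation gives (c) with $\lambda=U(\bar v)=1+o(1)$. This time $nb^p\pi\delta^2\asymp\min(n\delta^\nu,n^2\delta^{\nu+\kappa/2})\ge1$. □

PROOF OF THE UPPER BOUND IN THEOREM 3. By thinning we may assume that the design is uniform. Only the nonflat case with $6\nu<\kappa<\infty$ remains. Take $r=r_2$, so that $3<r\kappa<4$, and choose
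$$\varepsilon_1^{2\alpha}\asymp\delta,\qquad\varepsilon_2^{3\alpha}\asymp\delta,\qquad\rho^\alpha\varepsilon_3^{2\alpha}\asymp\delta.$$
Then $\varepsilon_1\le\varepsilon_3\le\varepsilon_2\le\rho$ for large $n$.

In a cell $I$, put $v=M-\bar M_I$, and let $v^{(j)}$ be its piecewise average over $\varepsilon_j$-cubes. Write $\langle\cdot\rangle$ for the average over $I$, and evaluate all derivatives at $\bar M_I$. By (3),
$$\langle\theta\rangle=\Phi(\bar M_I)+\langle\Phi_2(v)\rangle+\langle\Phi_3(v)\rangle+O(\delta).$$
Terms linear in $v-v^{(j)}$ with coefficients constant on $\varepsilon_j$-cubes have average zero. Hence $\langle\Phi_2(v)\rangle=\langle\Phi_2(v^{(1)})\rangle+O(\delta)$, and
$$\begin{aligned}\langle\Phi_3(v)\rangle&=\langle\Phi_3(v^{(2)})\rangle+3\langle\Phi_3[v^{(2)},v-v^{(2)},v-v^{(2)}]\rangle+O(\varepsilon_2^{3\alpha})\\&=3\langle\Phi_3[v^{(3)},v^{(3)},v^{(2)}]\rangle-2\langle\Phi_3(v^{(2)})\rangle+O(\varepsilon_2^{3\alpha}+\rho^\alpha\varepsilon_3^{2\alpha}).\end{aligned}$$

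Accordingly, sum $\Phi(m)+\Phi_2[v_0,v_1]$ over all $(\varepsilon_1,\rho)$-clusters in $I$. Sum $3\Phi_3[v_0,v_1,v_2]$ over all $(\varepsilon_3,\varepsilon_2)$-clusters, and $-2\Phi_3[v_0,v_1,v_2]$ over all $(\varepsilon_2,\varepsilon_2)$-clusters. Divide each sum by the known expected number of its terms, add the results, and apply (4). Finally divide by the known probability that $q$ auxiliary observations are present, and use zero if they are not.

The resulting statistics are independent across cells and have means $\langle\theta\rangle+O(\delta)$. The first expected cluster count is of order $\pi=n\delta^{\kappa/2}$. The other two are $\gtrsim\pi n^{3/2}\delta^{\kappa/3}\ge\pi$. By Lemma 6 the variances are $O(1/\pi)$. Least squares regression on the cell averages of $\psi$ now estimates $\theta(0)$ with bias $O(\delta)$ and variance $O((nb^p\pi)^{-1})=O(\delta^2)$. □

### Lower bounds

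We use Le Cam's method. If two priors give constant values of $\theta(0)$ at distance $c\delta$, and the total variation distance between the mixed laws of the data is bounded away from one, then the minimax risk is $\gtrsim\delta$.

Fix an interior point $m_0$ of $K$. It is interior to the convex hull of finitely many values of $\varphi$. Hence there are probabilities $P(y|m)$ on a finite set, affine in $m$ and bounded below near $m_0$, with $\sum_y\varphi(y)P(y|m)=m$. All models below have $m(\cdot|x)=P(\cdot|M(x))$.

Choose affine coordinates $m=(v,w)$ in which $m_0=0$ and the tangent space at $m_0$ is $\{w=0\}$. Let $e$ be the last basis vector. The implicit function theorem gives a smooth map
$$\Gamma(v,t)=(v,H(v,t)),\qquad\Phi(\Gamma(v,t))=\Phi(m_0)+t,$$
with $H(0,0)=0$, $\nabla_vH(0,0)=0$ and $\partial_tH(0,0)\neq0$. From now on $H_2,H_3$ are the Taylor terms of $H(\cdot,0)$ at zero.

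**LEMMA 7.** *For every fixed bounded design density, the minimax risk is $\gtrsim n^{-r_1}$. If $\Phi$ is not flat, it is $\gtrsim n^{-r_2}$.*

PROOF. Let $\Lambda$ be smooth, supported in $[-1,1]^p$, with $\Lambda(0)=1$. For the first claim take $\delta=n^{-r_1}$ and $b=\delta^{1/s}$, and compare $M\equiv m_0$ with $M(x)=\Gamma(0,c\delta\Lambda(x/b))$. Since $\alpha\le s$, (A) and (B) hold for small $c$. The Kullback–Leibler divergence is $\lesssim c^2nb^p\delta^2=c^2$.

For the second claim, choose $m_0$ and a vector $u$ with $H_2(u)\ne0$. We may assume $\kappa>2\nu$. Suppose first that $\alpha>0$, and put $\delta=n^{-r_2}$, $b=\delta^{1/s}$ and $\varepsilon=\delta^{1/(2\alpha)}$. Then $n\varepsilon^p\to0$, and $\varepsilon\le b$.

Take smooth functions $\chi_j$, $j\in\mathbb Z^p$, supported in $\varepsilon(j+[-1,1]^p)$, with $\sum_j\chi_j^2=1$ and $|\nabla\chi_j|\lesssim1/\varepsilon$. Put $W(x)=\sum_j\chi_j(x)\sigma_j$, with independent random signs $\sigma_j$. The law of $W(x)$ is determined by the unit vector $\chi\in\mathbb R^{2^p}$ of the coefficients active at $x$.

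The function $\tau^{-2}\,\mathbb EH(\tau zWu,\pm\tau^2)$ extends smoothly to $\tau=0$, where it equals $z^2H_2(u)\pm\partial_tH(0,0)$. For one choice of sign this has a positive simple root. The implicit function theorem thus gives a smooth $z=z(\tau,\chi)$, for small $|\tau|$, at which the expectation vanishes. Put
$$\tau(x)=\sqrt{c\delta}\,\Lambda(x/b),\qquad M(x)=\Gamma\big(\tau(x)\,z\,W(x)\,u,\ \pm\tau(x)^2\big).$$
Then $\mathbb EM(x)=m_0$ for every $x$, whereas $\theta=\Phi(m_0)\pm\tau^2$. The first argument of $\Gamma$ is $O(\sqrt{c\delta})$ and has Lipschitz constant $O(\sqrt{c\delta}/\varepsilon)$. So (A) and (B) hold for small $c$.

Compare this prior with $M\equiv m_0$, conditionally on the covariates. Join two covariates in the window if their maximum-norm distance is at most $2\varepsilon$. The responses in different components are independent under both hypotheses. A component of size $j$ has likelihood ratio $\mathbb E\prod_{i\le j}(1+\zeta_i)$, where $\mathbb E\zeta_i=0$ and $|\zeta_i|\lesssim\sqrt{c\delta}$. This ratio equals one if $j=1$, and is $1+O(2^jc\delta)$ in general.

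Counting spanning trees bounds the expected number of components of size $j$ by $Cnb^p(Cn\varepsilon^p)^{j-1}$. The squared Hellinger distance is therefore
$$\lesssim c^2\delta^2n^2b^p\varepsilon^p=c^2n^2\delta^{\nu+\kappa/2}=c^2.$$
For $\alpha=0$, use the same construction with $b=\delta=1$ and $\varepsilon=n^{-3}$. □

This completes the proofs of Theorem 3 and of parts (i) and (ii) of Theorem 1.

### The twisted case

It remains to prove the lower bound in (iii) for $6\nu<\kappa<\infty$. In this range $3<r_3\kappa<10/3$. Fix $r>r_3$ with $r\kappa<4$ and $r<r_1$, and put $\delta=n^{-r}$, $b=\delta^{1/s}$. We shall show that $R_n\gtrsim\delta$.

*The base point.* The conditions $Q_m\ne0$ and $Q_m\nmid C_m$ define an open set, so we may take such an $m_0$ in the interior of $K$. We may also assume that $H_2$ has rank at least two. Indeed, suppose that $H_2=cu_1^2$ and that the Hessian of $H(\cdot,0)$ has rank one throughout a neighborhood of zero. The first order terms of its $2\times2$ minors give $\partial_i\partial_jH_3=0$ for $i,j\ge2$. Then $u_1^2$ divides $H_3$, contrary to (1). So points of rank at least two lie arbitrarily near $m_0$.

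A quadratic form of rank at least two is square-free, and its regular complex zeros are dense among its complex zeros. By the Nullstellensatz there is a complex vector $u_*$ with
$$H_2(u_*)=0,\qquad\nabla H_2(u_*)\ne0,\qquad H_3(u_*)\ne0.$$
Put $\gamma(v)=(v,H_2(v)+H_3(v))$. The implicit function theorem gives a smooth complex vector field $u(v)$ near zero, with $u(0)=u_*$, on which the Hessian form of $H_2+H_3$ at $v$ vanishes. Consequently
$$\gamma(v+tu(v))=\gamma(v)+t\,D\gamma(v)u(v)+t^3c(v)\,e,\qquad|c(v)|\asymp1, \tag{5}$$
where $c(v)=H_3(u(v))$.

*A tree of cubes.* Fix a small $\eta>0$ and put $\Delta=n^\eta\delta$. Let $k$ be the largest integer with $2\alpha(1/p+(k+1)\eta)\le r-\eta$. For small $\eta$ we have $k\ge1$. Let $J$ be an odd integer with $p\eta J>1$, and let $B\asymp n^\eta$ be an odd multiple of $J$. Neither $k$ nor $J$ depends on $n$.

Divide the window into an odd number of congruent cubes, and shrink each about its center by a fixed factor $1-\zeta$. Do this so that the resulting *root cubes* have side $\varepsilon_0\asymp n^{-1/p-\eta}$. Obtain the children of a cube by dividing it into $B^p$ congruent cubes and shrinking each in the same way. Stop at level $k$, and call the cubes of that level *leaves*. Cubes of level $l$ have side $\varepsilon_l\asymp n^{-1/p-(l+1)\eta}$ and mutual distances at least $\zeta\varepsilon_l$. With $a_l=c_0\varepsilon_l^\alpha$ for a small constant $c_0$, we have
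$$\Delta\lesssim a_k^2\lesssim n^{2\alpha\eta}\Delta,\qquad a_0^4\lesssim\delta. \tag{6}$$
For two leaves of the same root, put $d=a_l$ if their ancestors first differ at level $l$, and $d=0$ if the leaves coincide. This defines an ultrametric.

A *state* $\omega$ assigns to each leaf $x$ of a root a number $g(x)\in[1,2]$ and a vector $v(x)$, subject to
$$|v(x)|\le a_0,\qquad|v(x)-v(x')|\le d(x,x'). \tag{7}$$

Given a state for every root, define a distribution as follows. Outside $(1+\zeta)[-b,b]^p$ put $g=1$ and $v=0$. At all remaining points outside the leaves put $g=0$. By (7), $v$ is $\alpha$-Hölder with constant $O(c_0)$ where it has been defined. Extend it coordinatewise to the whole cube, preserving the Hölder constants and the bounds. Let $\Lambda$ now be smooth, equal to one on $[-1,1]^p$ and zero outside $(1+\zeta)[-1,1]^p$. For $h=0,1$ put $t_h=hc_0\delta$ and
$$M(x)=\Gamma\big(v(x),\,t_h\Lambda(x/b)\big).$$
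The design density is $g$, normalized.

Zero is the center of a leaf. The gaps made at one level therefore occupy a fraction $O(\zeta)$ of any cube centered at zero, as does the outer gap. Choose $\zeta$ so that their total fraction is at most $1/4$. Then (C) holds with $L=3$. For small $c_0$, (A) and (B) hold as well, and $\theta(0)=\Phi(m_0)+t_h$.

A Poisson sample with covariate intensity $2ng$ has at least $n$ points except with exponentially small probability. Thus it suffices to find two priors on the states that are indistinguishable from such a sample.

*Types.* The *type* $\tau$ of a tuple $(x_1,\dots,x_j)$ of leaves of one root is its matrix of distances $d$. We consider $1\le j\le J$, so the number of types does not depend on $n$. Let $V_\tau$ be the symmetric convex set of all $(v_1,\dots,v_j)$ satisfying (7) for a tuple of this type. Let $N_\tau$ be $n^j$ times the uniform measure of the set of $j$-tuples of points whose leaves have a common root and type $\tau$.

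A type has *one pair* if it has exactly $j-1$ distinct leaves. In that case, let $d_1\le d_2\le d_3$ be the three smallest distances from the repeated leaf to the other entries. If there are fewer than three other entries, complete the list with $a_0$. Call a type *regular* if its leaves are distinct, or if it has one pair and $d_1d_2d_3\ge\Delta$. Call all other types *rare*.

To bound $N_\tau$, place the points one at a time. The first contributes a factor $O(nb^p)$, and every further point contributes $O(1)$. A point in an already used leaf contributes only $O(n\varepsilon_k^p)=O(n^{1+p\eta}\Delta^{\kappa/2})$. A point at distance $d>0$ from a used leaf contributes $O(n^{1+p\eta}d^\kappa)$. Note also that $n^{1+p\eta}a_0^\kappa\asymp1$. For rare types with one pair, and for the other rare types, we obtain respectively
$$N_\tau\delta^2\lesssim n^{5+4p\eta}\delta^\nu\Delta^{3\kappa/2},\qquad N_\tau\delta^2\lesssim n^{3+2p\eta}\delta^\nu\Delta^\kappa.$$
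Since $r(\nu+3\kappa/2)>5$ and $r(\nu+\kappa)>3$, we may choose $\eta$ so small that
$$N_\tau\delta^2\to0\quad\text{for every rare }\tau. \tag{8}$$

*Moments.* For a state $\omega$, define the finite-dimensional vector $\Psi(\omega,t)$ by
$$\Psi_\tau(\omega,t)(y_1,\dots,y_j)=\operatorname{ave}_\tau\ \prod_{i=1}^jg(x_i)\,P\big(y_i\,\big|\,\Gamma(v(x_i),t)\big).$$
Here $\operatorname{ave}_\tau$ is the average over all tuples of type $\tau$ in a root. Give these vectors the Euclidean norm $\|\Psi\|^2=\sum_\tau N_\tau|\Psi_\tau|^2$. A linear functional $F$ of norm one has the form
$$F(\Psi(\omega,t))=\sum_\tau\operatorname{ave}_\tau\Big[\prod_ig(x_i)\cdot F_\tau\big(\Gamma(v(x_1),t),\dots,\Gamma(v(x_j),t)\big)\Big], \tag{9}$$
where $F_\tau$ is affine in each argument and has coefficients $O(N_\tau^{1/2})$. Call $F$ *symmetric* if the family $(F_\tau)$ is invariant under simultaneous relabeling of types and arguments.

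The next lemma uses the freedom in the design density. It shows that different types cannot cancel each other in (9).

**LEMMA 8.** *Let $F$ be symmetric, and let $S$ be the oscillation of $F(\Psi(\omega,0))$ over all states. Then, for every type $\tau$,*
$$\sup_{V_\tau}\big|F_\tau(\Gamma(v_1,0),\dots,\Gamma(v_j,0))\big|\lesssim S.$$

PROOF. Color the children of each cube with $J$ colors, each used equally often. Every leaf then carries a word of $k$ colors. Fix $(v_1,\dots,v_j)\in V_\tau$. Choose words $c_1,\dots,c_j$ whose first disagreements occur at the levels prescribed by $\tau$, with equal words for equal leaves.

To a leaf with word $c$ assign $v_i$, where $i$ is the first index for which $c_i$ has a longest common initial segment with $c$. This assignment satisfies (7). Indeed, leaves at distance $a_l$ have the same first $l-1$ colors. Either they receive the same index, or both of their selected words begin with these $l-1$ colors. Put
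$$g=z_0+\sum_{i=1}^jz_i\,1\{\text{word}=c_i\},\qquad 1\le z_0\le\tfrac32,\quad0\le z_i\le\tfrac1{2J}.$$

At $t=0$, (9) is now a polynomial in $z$ of degree at most $J$, with oscillation at most $S$ on a fixed box. Its nonconstant coefficients are therefore $O(S)$. By symmetry, the coefficient of the monomial $z_1\cdots z_j$ is
$$j!\sum_{\tau'}p_{\tau'}\,F_{\tau'}\big(\Gamma(v_1,0),\dots,\Gamma(v_j,0)\big).$$
The sum is over types of length $j$, and $p_{\tau'}$ is the probability that a random tuple of type $\tau'$ carries the words $c_1,\dots,c_j$.

We have $p_\tau\ge J^{-Jk}$. Moreover, $p_{\tau'}>0$ only if every distance in $\tau'$ is at least the corresponding distance in $\tau$, and then $V_\tau\subset V_{\tau'}$. The claim follows by induction along this finite partial order, starting from the largest distances. □

The last lemma uses the cubic form. For a function $G$ on $(\mathbb R^D)^j$ that is affine in each argument, put
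$$\|G\|_\tau=\sup_{V_\tau}|G(\gamma(v_1),\dots,\gamma(v_j))|.$$
For a leaf $x$ of the tuple, let $\partial_x$ be the derivative obtained by moving all arguments belonging to $x$ in the direction $e$.

**LEMMA 9.** *If $\tau$ is regular, then $\|\partial_xG\|_\tau\lesssim\Delta^{-1}\|G\|_\tau$ for every leaf $x$ of the tuple.*

PROOF. The polynomial $G(\gamma(v_1),\dots,\gamma(v_j))$ has degree at most $3J$. It is therefore $O(\|G\|_\tau)$ at all complex configurations whose real and imaginary parts lie in a fixed multiple of $V_\tau$. To see this, restrict it to $z\mathbf v+z'\mathbf v'$ with $\mathbf v,\mathbf v'\in V_\tau$, and bound its coefficients from its values for real $|z|,|z'|\le1/2$.

Fix a configuration in $V_\tau$. Suppose first that $x=x_i$ occurs only once. Take a real unit vector $u_0$ with $H_2(u_0)\ne0$. Replacing $v_i$ by $v_i\pm a_ku_0$ leaves the configuration in $2V_\tau$, and
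$$\tfrac12\big[\gamma(v_i+a_ku_0)+\gamma(v_i-a_ku_0)\big]=\gamma(v_i)+a_k^2\,(H_2(u_0)+o(1))\,e.$$
Since $G$ is affine in this argument, (6) gives
$$|\partial_xG|\lesssim a_k^{-2}\|G\|_\tau\lesssim\Delta^{-1}\|G\|_\tau. \tag{10}$$

It remains to treat the repeated leaf $o$ of a type with one pair. Introduce one variable $t_x$ for each distinct leaf, and evaluate $G$ at the points $\gamma(v_x+t_xu(v_x))$. Let $f$ be the resulting polynomial and $f_3$ its homogeneous cubic part. By (5),
$$f_3=\tilde f_3+\sum_xc(v_x)\,(\partial_xG)\,t_x^3,$$
where $\tilde f_3$ comes from moving the arguments along straight lines. Thus $\tilde f_3$ has degree at most two in $t_o$ and at most one in every other variable. It follows that
$$A=f_3-\sum_{x\ne o}c(v_x)\,(\partial_xG)\,t_x^3$$
is affine in each $t_x$, $x\ne o$. Its value at $t_o=1$, with all other variables zero, is $c(v_o)\,\partial_oG$.

Let $n_l$ be the number of leaves of the tuple at distance $a_l$ from $o$. Substitute $t_o=z_0$, and $t_x=z_0+z_l$ for the leaves at distance $a_l$. If $|z_l|\le a_l$ for $0\le l\le k$, the ultrametric inequality gives $|t_x-t_{x'}|\le2d(x,x')$. Since $u$ is bounded and Lipschitz, the real and imaginary parts of the configuration $(v_x+t_xu(v_x))$ lie in a fixed multiple of $V_\tau$. Hence $|f|\lesssim\|G\|_\tau$ on this box, and the coefficient of $\prod_lz_l^{j_l}$ in $f$ is
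$$O\Big(\|G\|_\tau\prod_la_l^{-j_l}\Big).$$

A monomial occurring in $A$ has total degree three and $j_l\le n_l$ for $l\ge1$. For such a monomial,
$$\prod_la_l^{j_l}\ge d_1d_2d_3\ge\Delta.$$
Together with (10), this shows that all coefficients of $A$ in the variables $z_l$ are $O(\Delta^{-1}\|G\|_\tau)$. Evaluate at $z_0=1$, $z_1=\dots=z_k=-1$, and use $|c(v_o)|\asymp1$. □

PROOF OF THEOREM 1(iii). For $h=0,1$, let $\mathcal C_h$ be the convex hull of the vectors $\Psi(\omega,t_h)$. Both sets are compact. We first show that their distance $D_n$ tends to zero.

If $D_n>0$, the normalized difference of two nearest points defines a symmetric functional $F$ of norm one with
$$\min_{\mathcal C_1}F-\max_{\mathcal C_0}F=D_n.$$
Let $S$ be as in Lemma 8, and let $\omega$ minimize $F(\Psi(\cdot,0))$. Then
$$D_n+S\le F(\Psi(\omega,t_1))-F(\Psi(\omega,0)). \tag{11}$$

In (9), each rare type contributes $O(N_\tau^{1/2}\delta)=o(1)$ to the right side, by (8).

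Consider a regular type. By (6), for $|v|\le a_0$ the difference $\Gamma(v,t_h)-\gamma(v)$ is a multiple of $e$ of size $O(\delta)$. It is the same for arguments belonging to the same leaf. Each $\partial_xF_\tau$ is again affine in every argument, so Lemma 9 can be iterated. The finite Taylor expansion in these displacements gives, on $V_\tau$,
$$\big|F_\tau\big((\Gamma(v_i,t_h))_i\big)-F_\tau\big((\gamma(v_i))_i\big)\big|\lesssim\frac\delta\Delta\|F_\tau\|_\tau=n^{-\eta}\|F_\tau\|_\tau.$$
For $h=0$, this and Lemma 8 yield $\|F_\tau\|_\tau\lesssim S$ for large $n$. Each regular type therefore contributes $O(n^{-\eta}S)$ to (11). We conclude that $D_n+S\le O(n^{-\eta}S)+o(1)$, and so $D_n\to0$.

Represent the two nearest points as mixtures, with laws $\Pi_0,\Pi_1$ on the states. Average these laws over all automorphisms of the tree. This leaves $\Psi$ unchanged, and the automorphisms act transitively on the tuples of each type. Hence
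$$f_h(x_1,y_1,\dots,x_j,y_j)=\int\prod_ig(x_i)\,P\big(y_i\,\big|\,\Gamma(v(x_i),t_h)\big)\,\Pi_h(d\omega)$$
equals $\int\Psi_\tau(\omega,t_h)(y_1,\dots,y_j)\,\Pi_h(d\omega)$ at every tuple of type $\tau$.

Under hypothesis $h$, draw the states of the roots independently from the law proportional to $\exp(2n\int_{\rm root}g)\,\Pi_h(d\omega)$. This factor cancels the exponential in the Poisson likelihood. The observations in one root then have density proportional to $f_h$ with respect to $\sum_j(2n)^j/j!$ times the $j$-fold product of uniform and counting measure.

The empty configuration has $f_h=1$, so both total masses are at least one. Normalization therefore increases the Hellinger distance by at most a factor of two. On $j$-tuples in the leaves we have $c^j\le f_h\le2^j$. Summing over the independent roots, and treating $j\le J$ and $j>J$ separately, we find that the squared Hellinger distance between the two mixed laws is
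$$\lesssim D_n^2+nb^p(n\varepsilon_0^p)^J\lesssim D_n^2+n^{1-p\eta J}\to0.$$

The two values of $\theta(0)$ differ by $c_0\delta$. Thus $R_n\gtrsim n^{-r}$ for every $r>r_3$ sufficiently close to $r_3$. Together with (ii), this proves (iii). □

## 5. Concluding remark

The lower bounds extend beyond functions of moments. They apply to any functional whose restriction to some finite mixture family is a function $\Phi$ of the mixing weights of the kind considered here, because observing the component label can only help.

For $6\nu<\kappa<\infty$, part (iii) determines the exponent but not possible subpolynomial factors. Its proof uses densities that vanish between the leaves, as (C) permits. We have not shown that the same exponent holds for unknown densities bounded away from zero everywhere.
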